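\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\cP}{\mathscr{P}}
\newcommand{\cM}{\mathscr{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\bibpunct{(}{)}{;}{a}{,}{,}

\title{The price of computerizing efficient estimation\\ in infinite-dimensional models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical approaches to efficient estimation replace the derivation of an influence function by calls to a routine that evaluates the parameter or fits the model. We ask how many calls a general-purpose procedure needs in order to be efficient whenever an estimator designed by hand can be. We consider densities on $[0,1]^d$ in a $\beta$-H\"older ball, bounded away from zero, and parameters with $m\geq2$ bounded derivatives that may vary with the sample size $n$. Only calls are counted. With $s=\beta/d$, the number of calls is $\exp\{n^{1/(2ms)+o(1)}\}$ if $s<1/(2m-2)$. When $s>1/(2m-2)$, it is $n^{1/(2s)+o(1)}$ if $s<1/6$, lies between $n^{1/(4s)-o(1)}$ and $n^{1/(2s)+o(1)}$ if $1/6\leq s<1/4$, and is bounded if $s>1/4$. The exponential lower bound holds for a fixed parameter that has an elementary efficient estimator, even if every call returns the exact efficient influence function. It extends to the estimation of a mean in semiparametric models accessed through exact Kullback-Leibler projections of distributions whose covariate marginal is bounded below. The sharp polynomial bound rests on a lower bound for adaptive measurements of a spiked Gaussian tensor.
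\end{abstract}

\begin{center}{\small\textbf{Keywords:} asymptotic efficiency, efficient influence function, Kullback-Leibler projection, oracle complexity, spiked tensor model.}\end{center}

\section{Introduction}

An efficient estimator extracts all the first-order information that a sample holds about a parameter. In a regular parametric model, one is usually obtained by maximizing the likelihood. In an infinite-dimensional model, the usual starting point is the efficient influence function, or EIF \citep{bkrw}. When the underlying functions are rough, higher-order corrections may also be required \citep{robins}, and there may be no efficient estimator at all \citep{br88,rb90}. Each of these steps has traditionally been carried out by a specialist, one problem at a time.

There has been sustained interest in handing this work to a computer. \cite{frangakis}, \cite{lcv} and \cite{ichimura} recovered nonparametric influence functions from the values of the parameter at perturbed distributions. \cite{clv} extended the idea to general models by first projecting the perturbed distribution onto the model. Their numerical one-step estimator uses two evaluations of the parameter. \cite{jordan} studied the statistical effect of the finite differences involved, \cite{agrawal} used Monte Carlo approximations in high-dimensional parametric models, and \cite{dimple} applied automatic differentiation to the code defining the parameter. These methods automate first-order corrections, whose usual guarantees require nuisance estimates converging faster than $n^{-1/4}$, or a product condition of the same kind.

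The aim behind this line of work is larger: a practitioner who can evaluate the parameter and fit the model should not need a specialist at all. This suggests a precise question. How many evaluations or fits must a single procedure make if it is to be efficient in every problem in which a specialist could be?

Existing lower bounds do not address this question. \cite{ink} and \cite{nemirovski} found, in Gaussian white noise, the degree of smoothness below which some functional cannot be estimated at rate $n^{-1/2}$; see \cite{kl} and \cite{chang} for recent developments. Their hard functionals defeat the specialist too. The structure-agnostic bounds of \cite{bkw} concern a known functional and an unknown function class. Here the function class is known and an efficient estimator is guaranteed to exist. Any difficulty comes from black-box access alone.

In this article, we study the question for H\"older balls of densities bounded away from zero and parameters with $m$ bounded derivatives. Apart from boundary cases, there are three regimes, in which the number of calls is bounded, polynomial in $n$, and exponential in a power of $n$. We find the exact power in the exponential regime. Allowing the parameter to vary with $n$, we also find the exact polynomial exponent when the smoothness is below $d/6$. One consequence concerns the $n^{-1/4}$ condition. If only two derivatives are assumed and the smoothness is below $d/2$, so that this rate is out of reach, no procedure making polynomially many calls can match the specialist. A similar obstruction arises for a mean in a semiparametric model, with the projections used by \cite{clv} computed exactly. Our upper bounds count calls only and place no limit on other computation.

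Section 2 contains the framework and the main results. Section 3 gives the separate bounds from which they follow, some in stronger forms. Section 4 discusses their practical meaning, and Section 5 lists what remains open. Theorems \ref{main} and \ref{expo} are proved in the text, and the others in the Appendix.

\section{Number of calls needed for efficient estimation}

\subsection{Preliminaries}

Let $X_1,\ldots,X_n$ be independent draws from a distribution $P$ on $[0,1]^d$ with density in
\[
\cP:=\Big\{p:\ \textstyle\int p=1,\ \|p-1\|_{C^\beta}\leq 1/2\Big\},\qquad s:=\beta/d .
\]
Here $\|\cdot\|_{C^\beta}$ is the usual H\"older norm, which dominates the supremum norm. The set $\cP$ is convex, and compact in supremum norm. We call $p$ \emph{interior} if $\|p-1\|_{C^\beta}<1/2$. We write $Pf=\int f\,dP$ and denote the empirical distribution by $\PP_n$. The norm $\|\cdot\|_2$ refers to Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. Constants $C$ may change from line to line.

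A parameter is a real function $F$ on $U:=\{q:\int q=1,\ \|q-1\|_\infty<3/4\}$. For an integer $m\geq2$, it has \emph{order $m$} if it is $m$ times continuously Fr\'echet differentiable in supremum norm and, for some $L$ and all $q\in U$,
\begin{gather*}
|F(q)|\leq L,\qquad |DF(q)[h]|\leq L\|h\|_2,\\
|D^jF(q)[h_1,\ldots,h_j]|\leq L\|h_1\|_2\|h_2\|_2\prod_{i=3}^j\|h_i\|_\infty\qquad(2\leq j\leq m).
\end{gather*}
Directions are bounded functions with integral zero. The smallest such $L$ is denoted $\|F\|_m$. Order two gives the quadratic remainder on which one-step estimation relies. The average density value and the entropy have every order.

Let $\nabla F(q)\in L_2$ be the representer of $DF(q)$ with integral zero. It is Lipschitz in $q$ with respect to $\|\cdot\|_2$. At an interior $p$ the tangent space is unrestricted, and the EIF is $\nabla F(p)-P\nabla F(p)$. We measure how far an estimator $T$ based on $n$ observations is from being efficient by
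\[
\Delta_n(T,F):=\sup_{p\in\cP}E_p\Big[1\wedge\sqrt n\,\big|T-F(p)-(\PP_n-P)\nabla F(p)\big|\Big].
\]
A sequence of parameters $(F_n)$ is \emph{attainable of order $m$} if
\begin{itemize}
\item[(B1)] (smoothness) $\sup_n\|F_n\|_m<\infty$;
\item[(B2)] (compactness) the gradients $\nabla F_n(p)$, for $n\geq1$ and $p\in\cP$, lie in a compact subset of $L_2$;
\item[(B3)] (existence of an efficient estimator) $\inf_T\Delta_{n'}(T,F_n)\to0$ whenever $n'/n\to1$.
\end{itemize}
The estimator in (B3) may be designed with complete knowledge of $F_n$. For a fixed $F$ of order $m$, viewed as a constant sequence, (B1) and (B2) hold automatically, and (B3) says that $F$ can be estimated efficiently, uniformly over $\cP$. We admit sequences because the hardest problem may depend on the sample size, as is usual in minimax theory.

A \emph{procedure} with budget $N_n$ knows $d$, $\beta$ and $m$, but not the parameter. It makes at most $N_n$ \emph{calls}, each of which submits some $q\in U$ and receives the exact value $F(q)$. It then reports an estimate $T_n$. Each call, and the estimate, may be any measurable function of the data, the earlier answers and a random seed. The procedure is \emph{universal} if $\Delta_n(T_n,F_n)\to0$ for every attainable sequence of order $m$.

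\subsection{Nonparametric models}

Write $s_m:=1/(2m-2)$. Our main result is the following.

\begin{theorem}\label{main}
Let $m\geq2$ and $\eta>0$. The budget of a universal procedure satisfies the following for all large $n$.
\begin{itemize}
\item[(a)] If $s<s_m$, then $\exp\{n^{1/(2ms)-\eta}\}$ calls are necessary and $\exp\{n^{1/(2ms)+\eta}\}$ suffice.
\item[(b)] If $s_m<s<1/6$, then $n^{1/(2s)-\eta}$ calls are necessary and $n^{1/(2s)+\eta}$ suffice.
\item[(c)] If $s>s_m$ and $1/6\leq s<1/4$, then $n^{1/(4s)-\eta}$ calls are necessary and $n^{1/(2s)+\eta}$ suffice.
\item[(d)] If $s>\max(s_m,1/4)$, then a bounded number of calls suffices.
\end{itemize}
If efficiency is required only for fixed attainable parameters, then (a), (d) and all upper bounds remain true, and $n^{1/2+1/(8s)-\eta}$ calls are necessary in cases (b) and (c).
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{upper}. The lower bound in (a) is Theorem \ref{expo}, which uses a fixed parameter. The lower bound in (b) is Theorem \ref{poly}(a) with $j=3$ and $r=0$. The other two are Theorem \ref{poly}(b) and (c).
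\end{proof}

Part (d) is a finite-difference version of known second-order estimators, included to complete the classification. The thresholds $s_m$ and $1/4$ are familiar as the points below which some parameters cease to be estimable at rate $n^{-1/2}$. Parts (a) to (c) concern the parameters that remain efficiently estimable below these thresholds.

\subsection{Semiparametric models}

In the approach of \cite{clv}, the model enters only through the projection that maps a distribution $Q$ to the maximizer of the expected log-likelihood under $Q$. We now suppose that the parameter is known, and that this projection is the black box.

Let the data unit be $(X,Y)$ with $Y$ binary, and let the parameter be $\Psi(P)=E_PY$. For a functional $g$ that maps $\cP$ into $[1/4,3/4]$, consider the model
\[
\cM_g:=\big\{p\otimes\textrm{Bernoulli}(g(p)):\ p\in\cP\big\}.
\]
The sample mean of $Y$ is always available, and an efficient estimator improves on it by using the constraint. Fix $\kappa\in(0,1)$. A \emph{projection call} submits any distribution $Q$ whose $X$-marginal is at least $\kappa$ times Lebesgue measure, and receives its exact projection onto $\cM_g$. With $\kappa=1/4$, this covers every mixture $(1-\epsilon)P+\epsilon H$ with $P$ in the model, $\epsilon\leq1/2$ and $H$ arbitrary. In particular, $H$ may be a point mass or the empirical distribution, smoothed or not.

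\begin{theorem}\label{semi}
Let $m\geq2$, $s<s_m$, $\gamma<1/(2ms)$, $\kappa\in(0,1)$ and $v>0$. There is a family of functionals $g$ of order $m$ with the following properties.
\begin{itemize}
\item[(a)] In each $\cM_g$, every projection call has a unique answer. There is an explicit estimator of $\Psi$ that is efficient, with asymptotic variance at most $v$, whenever $p$ is interior.
\item[(b)] Suppose that a procedure learns about $g$ only from the data and from at most $\exp(n^\gamma)$ projection calls. Then, for some fixed $g$ in the family and some fixed $P\in\cM_g$ with $p$ interior,
\[
\liminf_{n\to\infty}\ {\Pr}_P\big\{\sqrt n\,|T_n-\Psi(P)|\leq1/4\big\}\leq1/2 .
\]
\end{itemize}
\end{theorem}

Since $v$ is arbitrary, the loss of efficiency can be arbitrarily large. The error in (b) is comparable to that of the sample mean, which ignores the model.

\section{Derivation of the bounds}

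\subsection{Construction of universal procedures}

\begin{theorem}\label{upper}
Let $m\geq2$. There is a universal procedure with
\begin{itemize}
\item[(a)] $\log N_n=O\{n^{1/(2ms)}(\log n)^{1/s}\}$, for every $s>0$;
\item[(b)] $N_n=O\{n^{1/(2s)}(\log n)^C\}$, if $s>s_m$;
\item[(c)] $N_n\leq5$ if $s>\max(s_m,1/4)$, and $N_n\leq2$ if $s>1/2$.
\end{itemize}
\end{theorem}

The procedures in (a) and (b) tabulate Taylor coefficients of the parameter, keeping a sparse set of indices in the manner of \cite{smolyak}. Among the parameters consistent with the table, they select one that is nearly the easiest to estimate and apply its estimator. No description of the attainable parameters is needed. In (b), a pilot estimate tells the procedure where to expand. In (a), it expands at every point of a net.

\subsection{Exponential lower bound}\label{secexp}

We say that a procedure \emph{fails} on $(F_n,p_n)$ if, for some $\tau>0$,
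\[
\liminf_{n\to\infty}\ {\Pr}_{p_n}\big\{|T_n-F_n(p_n)|\leq n^{-1/2+\tau}\big\}=0 .
\]
It is then not even $\sqrt n$-consistent. When a budget is assumed for infinitely many $n$, limits in the proofs are taken along those $n$.

\begin{theorem}\label{expo}
Let $m\geq2$, $s<s_m$ and $\gamma<1/(2ms)$. Suppose that $N_n\leq\exp(n^\gamma)$ for infinitely many $n$, and allow each call to return $F(q),DF(q),\ldots,D^mF(q)$. Then the procedure fails on a fixed attainable parameter of order $m$ at a fixed interior density. On $\cP$, this parameter is a sum of smooth functions of means, and replacing the means by sample means gives an efficient estimator.
\end{theorem}

All our lower bounds use the same random density. Take a sufficiently regular tensor-product Daubechies wavelet \citep[Chapter 4]{gn}. At each level $\ell\geq\ell_0$, keep $k_\ell\asymp2^{\ell d}$ translates $\psi_{\ell i}$ with disjoint supports inside the cube. These functions are orthonormal, within and across levels, and are orthogonal to polynomials of degree at most $\lceil\beta\rceil$. For coefficients $|z_i|\leq1$, the sum $\sum_iz_i\psi_{\ell i}$ has supremum norm at most $Ck_\ell^{1/2}$ and H\"older norm at most $Ck_\ell^{1/2+s}$. The vector $x_\ell(q):=(\int q\psi_{\ell i})_{i\leq k_\ell}$ satisfies, for a constant $C_0$,
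\[
\|x_\ell(q)\|\leq R_\ell:=C_0k_\ell^{-s}\qquad\text{for all }q\in\cP .
\]
Let $Z_\ell\sim N(0,I_{k_\ell})$ and $c_\ell\sim\textrm{Uniform}[0,1]$ all be independent, and let $\omega_\ell$ be the vector of signs of $Z_\ell$. Define
\begin{equation}\label{prior}
v_\ell:=k_\ell^{-1/2}\sum_i\omega_{\ell i}\psi_{\ell i},\qquad t_\ell:=t_*\ell^{-2}k_\ell^{-s},\qquad p:=1+\sum_\ell t_\ell v_\ell .
\end{equation}
The constant $t_*>0$ is small enough that $\sum_\ell t_\ell\|v_\ell\|_{C^\beta}\leq1/4$ and $t_\ell\leq1\wedge R_\ell$. At sample size $n$ we single out one level, condition on all the others, and drop the subscript $\ell$ where convenient.

Hiding a bump from an algorithm is a classical device \citep{ny}. Here the bump must sit at the true density, remain hidden from a procedure that sees the data, and be easy to handle once its position is known.

\begin{proof}[Proof of Theorem \ref{expo}]
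Take smooth functions $\chi$ and $\zeta$ such that $\chi=0$ on $(-\infty,1/2]$, $\chi=1$ on $[1,\infty)$, $\zeta=1$ on $[0,2]$ and $\zeta=0$ on $[4,\infty)$. With $a_\ell:=\ell^{-2}t_\ell^m$, set
\begin{equation}\label{needle}
F(q):=\sum_\ell c_\ell a_\ell\,\chi\Big(\frac{\int qv_\ell}{t_\ell}\Big)\,\zeta\Big(\frac{\|x_\ell(q)\|^2}{R_\ell^2}\Big).
\end{equation}
For $j\leq m$, the $j$th derivative of the $\ell$th term has norm at most $Ca_\ell t_\ell^{-j}\leq C\ell^{-2}$ as a multilinear form on $L_2$. Hence $\|F\|_m\leq C$. Each factor $\zeta$ equals one on a neighborhood of $\cP$. By Taylor's theorem, under any distribution $P$ with density in $\cP$, the estimator
\begin{equation}\label{easy}
\widehat F_n:=\sum_\ell c_\ell a_\ell\,\chi(\PP_nv_\ell/t_\ell)
\end{equation}
differs from its efficient linear expansion by at most $C\sum_\ell\ell^{-2}(\PP_nv_\ell-Pv_\ell)^2$. This has mean $O(1/n)$ uniformly, so $F$ is attainable.

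Because $s<s_m$, we can choose $\gamma'$ with $\max\{\gamma,1/(2s+1)\}<\gamma'<1/(2ms)$. Single out a level with $k\asymp n^{\gamma'}$, and let $F^\circ$ and $p^\circ$ be $F$ and $p$ with this level removed. The removed term vanishes near $q$ unless $x_\ell(q)$ lies in the closed set
\[
H_\omega:=\big\{x:\ \|x\|\leq2R,\ \ip{\omega}{x}\geq t\sqrt k/2\big\}.
\]
For each fixed $x$, Hoeffding's inequality gives $\Pr(x\in H_\omega)\leq\exp\{-kt^2/(32R^2)\}$.

Consider the \emph{reference run}, in which the procedure receives the same data and seed but its calls are answered by $F^\circ$. Let $A$ be the event that one of these calls has $x_\ell(q)\in H_\omega$. If the data came from $p^\circ$, the calls would be independent of $\omega$, and a union bound would apply. For each $\omega$, the likelihood ratio of the sample under $p$ to that under $p^\circ$ has second moment $\{1+\int(p-p^\circ)^2/p^\circ\}^n\leq e^{2nt^2}$. The Cauchy-Schwarz inequality therefore gives
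\begin{equation}\label{hit}
\Pr(A)\leq e^{nt^2}N_n^{1/2}\exp\{-kt^2/(64R^2)\}\to0 ,
\end{equation}
since $kt^2/R^2\asymp k/\ell^4$ is of larger order than both $nk^{-2s}$ and $n^\gamma$.

Outside $A$, the actual run coincides with the reference run. The output of the reference run is independent of $c_\ell$, whereas $F(p)=F^\circ(p^\circ)+c_\ell a_\ell$. For $0<\tau<1/2-ms\gamma'$, it follows that
\[
\Pr\big\{|T_n-F(p)|\leq n^{-1/2+\tau}\big\}\leq\Pr(A)+2n^{-1/2+\tau}/a_\ell\to0 .
\]
This probability averages over $(F,p)$, whose law does not depend on $n$. By Fatou's lemma, the procedure fails on almost every $(F,p)$.
\end{proof}

\subsection{Polynomial lower bounds}

When $s>s_m$, the bumps in \eqref{needle} that are tall enough to matter can be located from the data. A different obstruction then appears. A polynomial parameter may be the sum of a simple part that matters and a complicated part that is negligible on $\cP$. The specialist discards the second part. A black-box procedure must separate the two.

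\begin{theorem}\label{poly}
Let $m\geq2$ and $\eta>0$, and suppose that the stated budget holds for infinitely many $n$. Attainability refers to order $m$, and failure occurs at interior densities.
\begin{itemize}
\item[(a)] Let $j\geq3$ and $0\leq r<j$ be integers, let $s<1/(2j)$, and allow each call to return $F(q),\ldots,D^rF(q)$. If $N_n\leq n^{(j-r)/(2js)-\eta}$, the procedure fails on an attainable sequence of polynomials of degree $j$.
\item[(b)] If $s<1/4$ and $N_n\leq n^{1/(4s)-\eta}$, a procedure using ordinary calls fails on an attainable sequence of quadratic forms.
\item[(c)] If $s<1/4$ and $N_n\leq n^{1/2+1/(8s)-\eta}$, a procedure using ordinary calls fails on a fixed attainable quadratic form at a fixed density.
\end{itemize}
\end{theorem}

Taking $j=3$ and $r=1$ shows that, for $s<1/6$, a universal procedure needs $n^{1/(3s)-\eta}$ calls even if each call returns the entire EIF. The hard parameters in Theorems \ref{expo} and \ref{poly} may have small or zero gradients. Adding a known mean to them makes the efficiency bound nondegenerate and does not affect the conclusions.

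Part (a) rests on the next result, which concerns the spiked tensor model of \cite{mr}. It says that a spike slightly above the detection threshold stays hidden unless nearly $k^j$ measurements are made, however they are chosen. The vector $\mu$ accounts for what the data reveal about the spike.

\begin{theorem}\label{tensor}
Fix $j\geq3$ and $0<\delta\leq1/(2j^2)$. Let $\omega\in\{-1,1\}^k$ have independent coordinates and mean $\mu$. Let $W=b\,\omega^{\otimes j}+G$, where $G$ is independent of $\omega$ and has $k^j$ independent standard normal entries. An algorithm observes $\ip{A_1}{W},\ldots,\ip{A_M}{W}$, choosing each tensor $A_i$ from the earlier answers and a random seed. Suppose that
\[
b^2\leq k^{1-j+\delta},\qquad\|\mu\|^2\leq k^{1-1/j-\delta},\qquad M\leq k^{j-5j\delta}.
\]
Then the total variation distance between the law of its transcript and the corresponding law for $b=0$ tends to zero as $k\to\infty$, uniformly over $b$, $\mu$ and the algorithm.
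\end{theorem}

The proof is a truncated second-moment argument, a method used for fully observed tensors by \cite{pwb}. It borrows the truncated exponential of the low-degree method \citep{kwb}. The additional ingredient is a comparison of positive semidefinite kernels that removes the adaptively chosen subspace from the calculation. Adaptive search for a hidden direction is also studied by \cite{rhjr}, with fresh noise at each query. Our argument uses the fact that repeating a measurement gives nothing new.

\section{Practical considerations}

\subsection{Illustration}

For twice differentiable densities ($\beta=2$), Theorem \ref{main} gives the following budgets, with $o(1)$ terms omitted from the powers of $n$.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $d=3$ & $d=6$ & $d=10$ & $d=16$\\
\hline
$m=2$ & bounded & $\exp(n^{3/4})$ & $\exp(n^{5/4})$ & $\exp(n^{2})$\\
$m=3$ & bounded & bounded & $\exp(n^{5/6})$ & $\exp(n^{4/3})$\\
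$m=6$ & bounded & bounded & between $n^{5/4}$ and $n^{5/2}$ & $n^4$\\
\hline
\end{tabular}
\end{center}
The first row corresponds to assuming only a second-order remainder. A density in $\cP$ can be estimated faster than $n^{-1/4}$ exactly when $s>1/2$, and the numerical one-step estimator is then universal with two calls. For $s<1/2$, no amount of iteration, resampling or extrapolation makes it universal within a polynomial budget.

\subsection{What the lower bounds leave possible}

The lower bounds are worst-case statements about general-purpose procedures. They do not say that a numerical method fails for a given familiar parameter, nor do they apply to a program that reads the definition of the parameter. Indeed, \eqref{easy} can be read off from \eqref{needle}. They do apply if the definition is used only to compute values and derivatives, of the orders stated, at chosen distributions. To be universal at polynomial cost when $s<s_m$, software must therefore make some further use of the structure of the problem. Compositional descriptions such as that of \cite{dimple} expose this structure.

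\section{Concluding remarks}

Over H\"older balls, the existence of an efficient estimator and the ability to compute the EIF exactly do not together make efficient estimation automatic. We have determined, apart from boundary cases, when the number of calls needed is bounded, polynomial or exponential.

Several questions remain. We have not found the exact exponent for $1/6\leq s<1/4$, or the exact polynomial exponent when only fixed parameters are considered. The classification omits $s=s_m$ and $s=1/4$. The procedures in Theorem \ref{upper}(a) and (b) involve a nonconstructive selection, and serve to show how far the lower bounds can go. Finally, Theorem \ref{semi} uses the lower bound on the marginal of $Q$ to make the likelihood strongly concave. Projections of degenerate distributions can search the model globally, and we do not know their power.

\section*{Appendix}
\setcounter{equation}{0}
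\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem \ref{semi}]
Let $g(q):=1/2+a\{\int u_1q(u)\,du+F(q)\}$, where $u_1$ is the first coordinate, $a>0$ is a small constant, and $F$ ranges over the parameters \eqref{needle} with $c_\ell\in[0,1]$ and arbitrary signs.

(a) With $y=Q(Y=1)$ and $Q_X$ the $X$-marginal of $Q$, the projection maximizes
\[
\int\log q\,dQ_X+y\log g(q)+(1-y)\log\{1-g(q)\}
\]
over $q\in\cP$. This criterion is continuous on a compact convex set. Its second derivative in direction $h$ is at most $(-4\kappa/9+Ca)\|h\|_2^2$. For small $a$ it is strictly concave, so the maximizer exists and is unique.

At an interior $p$, write $\theta=g(p)$, $V=\theta(1-\theta)$, $f=\nabla g(p)-P\nabla g(p)$ and $\sigma^2=Pf^2$. The tangent space consists of the functions $h(X)+P(fh)(Y-\theta)/V$, with $h$ square integrable and $Ph=0$. The corresponding derivative of $\Psi$ is $P(fh)$. The function
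\[
wf(X)+(1-w)(Y-\theta),\qquad w:=V/(V+\sigma^2),
\]
is a gradient, and belongs to the tangent space with $h=wf$. It is therefore the EIF. Its variance is $w\sigma^2\leq Ca^2$, which is at most $v$ for small $a$.

Let $\widehat g$ be the estimator of $g(p)$ obtained from \eqref{easy} and the sample mean of the first coordinate. It has influence function $f$. The series for $\nabla g(p)$ converges uniformly, and its coefficients are continuous functions of means. Substituting sample means thus gives a consistent estimator $\widehat w$ of $w$. The estimator $\widehat w\widehat g+(1-\widehat w)\overline Y$ is then efficient.

(b) Draw $(F,p)$ and choose the level as in the proof of Theorem \ref{expo}. Let $g^\circ$ be $g$ with this level removed, and answer the calls of the reference run by projecting onto $\cM_{g^\circ}$. Suppose that such a projection has $X$-density $q$ with $x_\ell(q)\notin H_\omega$. Then $g=g^\circ$ near $q$, so $q$ is a local maximizer of the criterion for $g$. By strict concavity it is the global maximizer, and the two models return the same distribution.

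The wavelets are orthogonal to $u_1$, so $\theta=g^\circ(p^\circ)+aa_\ell c_\ell$. Given the other levels, the $Y_i$ are therefore independent of $\omega$ and the $X_i$. Thus \eqref{hit} applies to the densities returned in the reference run, and the two runs coincide with probability tending to one.

Condition also on the $X_i$ and the seed. The output of the reference run is then a function of $n$ Bernoulli$(\theta)$ variables. Here $\theta$ is uniform on a subinterval of $[1/4,3/4]$ whose length satisfies $\sqrt n\,aa_\ell\to\infty$. The posterior of $\theta$ is a beta distribution restricted to this interval, and the restriction removes a mass tending to zero in probability. By Stirling's formula, the posterior density is at most
\[
\{1+o_P(1)\}\sqrt{n/\{2\pi\overline Y(1-\overline Y)\}},
\]
which is below $\sqrt n$ with probability tending to one. Hence $\Pr\{\sqrt n|T_n-\theta|\leq1/4\}\leq1/2+o(1)$. Fatou's lemma gives a fixed pair $(g,P)$ as claimed.
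\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $K_\ell$ be the $L_2$ projection onto piecewise polynomials of degree $\lceil\beta\rceil$ on dyadic cubes of side $2^{-\ell}$. It has rank of order $2^{\ell d}$, acts on measures through its kernel, and satisfies $\|p-K_\ell p\|_\infty\leq C2^{-\ell\beta}$ on $\cP$. Let $K_{-1}$ be the projection onto constants. For $\ell\geq0$, let $(e_{\ell i})_i$ be an orthonormal basis of the range of $K_\ell-K_{\ell-1}$.

We use two standard facts \citep[Chapters 4 and 5]{gn}. First, $\cP$ has a $\rho$-net in supremum norm with logarithmic size $O(\rho^{-1/s})$. Second, $n_0:=\lfloor n/\log n\rfloor$ observations yield a pilot estimate $q$ with
\begin{equation}\label{pilot}
\|q-p\|_\infty=O_P\big\{(\log n_0/n_0)^{s/(2s+1)}\big\}
\end{equation}
uniformly over $\cP$. By moving it to the nearest point of a fine net, we may assume that $q$ takes finitely many values, all in $\cP$.

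\emph{Tables.} Put $\rho:=n^{-1/(2m)}/\log n$, and let $J$ be the least integer with $2^{-J\beta}\leq n^{-1/2}(\log n)^{-m}$. For $q\in\cP$, consider the numbers
\[
D^jF(q)[e_{\ell_1i_1},\ldots,e_{\ell_ji_j}],\qquad0\leq j\leq m-1,\quad\ell_1+\cdots+\ell_j\leq J .
\]
There are $S=O(J^m2^{Jd})=O\{n^{1/(2s)}(\log n)^C\}$ of them. If $\|F\|_m\leq\log n$, each is approximated within $1/(nS)$ by a finite difference using $2^j$ calls and a small deterministic step. Round the results to multiples of $1/(nS)$, and call this array the \emph{table} of $F$ at $q$.

Suppose that $F$ and $F'$ have norms at most $\log n$ and the same table at $q$. Let $\Gamma=F-F'$, and let $p\in\cP$ satisfy $\|p-q\|_\infty\leq\rho$. Expand $\Gamma(p)$ around $q$ to degree $m-1$. In each argument substitute $p-q=\sum_\ell(K_\ell-K_{\ell-1})(p-q)$, whose $\ell$th term has supremum norm at most $C2^{-\ell\beta}$. The terms with $\ell_1+\cdots+\ell_j\leq J$ contribute $O(1/n)$ in total, because the basis coefficients of $p-q$ are at most one in absolute value. Thus
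\begin{equation}\label{close}
|\Gamma(p)|\leq\frac Cn+C\log n\Big(\rho^m+\sum_{i>J}i^{m-2}2^{-i\beta}\Big)=o(n^{-1/2}).
\end{equation}
The entries with $j=1$ and the Lipschitz property of the gradient also give
\begin{equation}\label{closegrad}
\|K_J\nabla\Gamma(p)\|_2\leq C/n+C\rho\log n=o(1).
\end{equation}

\emph{Part (b).} Compute the pilot from $n_0$ observations and record the table at $q$. Since $s>s_m$ means $s/(2s+1)>1/(2m)$, we have $\|p-q\|_\infty\leq\rho$ with probability tending to one uniformly. Let $n'=n-n_0$, and define $\Delta'$ like $\Delta_{n'}$ but with $K_J\nabla F$ in place of $\nabla F$.

There are countably many pairs of a pilot value and a table. For each, fix in advance a pair $(T',F')$ minimizing $\Delta'(T',F')$ to within $1/n$, among estimators $T'$ and parameters $F'$ that have this table and satisfy $\|F'\|_m\leq\log n$. If there is no such parameter, set $T'=0$. The procedure applies the selected $T'$ to the remaining $n'$ observations.

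Let $(F_n)$ be attainable. By (B2), $\epsilon_n:=\sup_{p\in\cP}\|(I-K_J)\nabla F_n(p)\|_2\to0$. By (B1), $F_n$ is itself a candidate for large $n$. Hence (B3) gives
\[
\Delta'(T',F')\leq\inf_T\Delta_{n'}(T,F_n)+C\epsilon_n+1/n\to0 .
\]
Condition on a pilot within $\rho$ of $p$. By \eqref{close} and \eqref{closegrad}, replacing $F'(p)$ by $F_n(p)$ and $K_J\nabla F'(p)$ by $\nabla F_n(p)$ changes the expected loss at $p$ by $o(1)$. So does replacing $\PP_{n'}$ by $\PP_n$ and $\sqrt{n'}$ by $\sqrt n$. All these bounds are uniform in $p$, which proves universality.

\emph{Part (a).} Record the tables at all points of a $\rho$-net of $\cP$, and select $(T',F')$ among the parameters consistent with all of them, with $n'=n$. Now \eqref{close} and \eqref{closegrad} hold for every $p\in\cP$, and the same argument applies.

\emph{Part (c).} We follow the second-order constructions of \cite{robins} and \cite{kl}. Use three disjoint subsamples of size $n_0$ to form the pilot $q$ and two empirical distributions $\PP^1$ and $\PP^2$. Let $\PP'$ be the empirical distribution of the remaining observations. Among the $K_\ell$, choose $K$ and $K'$ with ranks of order $n/\log^3n$ and $n^2$. Writing $F=F_n$ and identifying $q$ with its distribution, set
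\[
T:=F(q)+DF(q)[K'(\PP'-q)]+\tfrac12D^2F(q)[K(\PP^1-q),(2K'-K)(\PP^2-q)] .
\]
Omit the last term if $s>1/2$. Otherwise the hypothesis implies $m\geq3$. Finite differences reproduce $T$ within $O(1/n)$ using at most five calls, or two if the last term is omitted.

Let $h=p-q$. Since $s>1/4$, both $\|h-K'h\|_2$ and $\|(K'-K)h\|_2^2$ are $o(n^{-1/2})$. By (B2) and the Lipschitz property of the gradient, the linear term equals $DF(q)[h]+(\PP_n-P)\nabla F(p)+o_P(n^{-1/2})$. Given $q$, the last term has mean
\[
\tfrac12D^2F(q)[K'h,K'h]-\tfrac12D^2F(q)[(K'-K)h,(K'-K)h]=\tfrac12D^2F(q)[h,h]+o(n^{-1/2}).
\]
Its conditional variance is $O\{\|h\|_2^2/n_0+\mathrm{rank}(K)/n_0^2\}=o_P(1/n)$. The Taylor remainder is $O(\|h\|_\infty^3)$ when this term is included and $O(\|h\|_\infty^2)$ when it is omitted. In both cases it is $o_P(n^{-1/2})$ by \eqref{pilot}. All bounds are uniform over $\cP$.
\end{proof}

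\begin{proof}[Proof of Theorem \ref{poly}]
Put $j=2$ for parts (b) and (c). Draw $p$ from \eqref{prior}, take $\delta>0$ small, and single out a level with
\[
n\asymp k^{2js+\delta/2}.
\]
Since $2js<1$, we may assume that $n=o(k)$.

\emph{Information in the data.} The supports at one level are disjoint, so the likelihood factorizes. Given the data, the signs $\omega_i$ are therefore independent. Their posterior means satisfy $|\mu_i|\leq Ctn_i$, where $n_i$ counts the observations in the support of $\psi_{\ell i}$. The magnitudes $|Z_i|$ are independent of the signs and the data. As $E\sum_in_i^2\leq Cn$, with probability tending to one
\begin{equation}\label{hint}
\|\mu\|^2\leq k^{2(j-1)s+\delta}.
\end{equation}
When comparing laws below, we condition on the seed and on data satisfying \eqref{hint}.

\emph{The parameters.} Let $z=\omega$ if $j\geq3$ and $z=Z$ if $j=2$. Let $G$ be an independent standard Gaussian tensor of order $j$, and put $\lambda=k^{-\delta/2}$. With $x=x_\ell(q)$, define
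\begin{equation}\label{spike}
F_n(q):=c\Big(\frac{\ip zx}{\sqrt k}\Big)^j+\frac\lambda{\sqrt k}\ip G{x^{\otimes j}}=\frac\lambda{\sqrt k}\ip W{x^{\otimes j}},
\end{equation}
where $W=bz^{\otimes j}+G$ and $b=ck^{(1-j)/2}/\lambda$. With probability tending to one, $\|z\|^2\leq2k$ and, by a union bound over a net of the sphere, $|\ip G{y_1\otimes\cdots\otimes y_j}|\leq C\sqrt k$ for all unit vectors $y_i$.

Any sequence of realizations with these two properties is attainable. Condition (B1) is immediate. The gradients on $\cP$ are $O(k^{-(j-1)s})$, which gives (B2). On $\cP$, the term involving $G$ is $O(\lambda k^{-js})=o(n^{-1/2})$. The other term is $c$ times the $j$th power of a mean of size $O(k^{-s})$, whose integrand has bounded variance. The same power of the sample mean estimates it within $o_P(n^{-1/2})$ uniformly, which gives (B3).

At the random density, $F_n(p)=a\{c+o_P(1)\}$, where $a=t^j$ if $j\geq3$ and $a=2t^2/\pi$ if $j=2$. Moreover, $\sqrt n\,a\asymp k^{\delta/4}\ell^{-2j}$ grows like a power of $n$. It therefore suffices to prove the following claim: uniformly in $c\in[0,1]$, the law of the transcript is within $o(1)$ in total variation of its law at $c=0$. Indeed, $T_n$ is then asymptotically independent of the uniform variable $c$. Hence $\Pr\{|T_n-F_n(p)|\leq n^{-1/2+\tau}\}\to0$ for small $\tau$. For each $n$ we can then select a realization that has the two properties above and for which this probability is $o(1)$.

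\emph{Part (a).} The answer to a call is determined by at most $(r+1)k^r$ linear measurements of $W$, and $b^2\leq k^{1-j+\delta}$. Since $2(j-1)s<1-1/j$, the bound \eqref{hint} gives $\|\mu\|^2\leq k^{1-1/j-\delta}$ for small $\delta$. The budget gives $(r+1)k^rN_n\leq k^{j-5j\delta}$ for small $\delta$ and large $n$. The claim follows from Theorem \ref{tensor}.

\emph{Part (b).} We use rotational invariance, as is customary for matrix queries \citep[see][]{ser}. Let $V_0$ be spanned by $n$ coordinate vectors, including all those with $n_i>0$. At each call, enlarge the current subspace by one orthonormal vector so that it contains $x_\ell(q)$. Reveal the restriction of the bilinear form $W$ to $V_0$ and to each enlarged subspace. This determines all the answers.

Given the data, $Z$ is standard normal on $V_0^\perp$, independently of its component in $V_0$. Each new basis vector is determined by the coordinates of $Z$ and entries of $G$ in the current subspace. Conditionally on these, the new coordinate and the new entries are independent standard normal variables. The transcript is thus a function, not depending on $c$, of a matrix $b\bar z\bar z^\top+\bar G$ of size $n+N_n$. Here $\bar G$ is standard Gaussian and independent of $\bar z$. The vector $\bar z$ consists of the coordinates of $Z$ in $V_0$ followed by independent standard normal variables.

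Condition $\bar z$ on $\max_i|\bar z_i|\leq\log k$, which changes its law by $o(1)$. Its coordinates remain independent, and its mean has norm at most $\|\mu\|$. The likelihood ratio of the matrix with respect to $\bar G$ has second moment $E\exp(b^2\ip{\bar z}{\bar z'}^2)$, where $\bar z'$ is an independent copy. The inner product has mean at most $\|\mu\|^2$ and is sub-Gaussian with variance factor $(n+N_n)\log^4k$. The second moment therefore tends to one, and the claim holds, provided that
\begin{equation}\label{quad}
\{\|\mu\|^4+(n+N_n)\log^4k\}/(\lambda^2k)\to0 .
\end{equation}
Here $\lambda^2k=k^{1-\delta}$ and $\|\mu\|^4\leq k^{4s+2\delta}$. For small $\delta$ the budget gives $N_n\leq k^{1-2\delta}$, and \eqref{quad} follows since $4s<1$.

\emph{Part (c).} Let $F=\sum_\ell\ell^{-2}F^{(\ell)}$, where $F^{(\ell)}$ is \eqref{spike} at level $\ell$, with $j=2$, an independent matrix $G_\ell$, and $\lambda_\ell=k_\ell^{s-1/4}$. Almost surely, $\|Z_\ell\|$ and the operator norm of $G_\ell$ are $O(k_\ell^{1/2})$. Hence $F$ is a bounded quadratic form on $L_2$.

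For a matrix $A$, the usual $U$-statistic for $x_\ell(q)^\top Ax_\ell(q)$ differs from its linear expansion by $O(\|A\|/n)$ in root mean square, uniformly over $q\in\cP$. If $\lambda_\ell^2k_\ell\leq n$, apply it to all of $F^{(\ell)}$, for which $\|A\|=O(\sqrt n)$. Otherwise apply it to the rank-one part only. On $\cP$, the omitted part then has a bounded gradient and size $O(\lambda_\ell k_\ell^{-2s})=O\{(\lambda_\ell^2k_\ell)^{-1/2}\}=O(n^{-1/2})$. The deviation from the efficient expansion of $F^{(\ell)}$ is thus $O(n^{-1/2})$ uniformly in $\ell$, and $O(1/n)$ for each fixed $\ell$. Dominated convergence with weights $\ell^{-2}$ shows that $F$ is attainable.

Given the other levels, a call to $F$ is equivalent to a call to $F^{(\ell)}$. Now $\lambda^2k=k^{1/2+2s}$ and $4s<1/2+2s$. For small $\delta$ the budget gives $N_n\leq k^{1/2+2s-\delta}$, so \eqref{quad} holds again. As before, the probability of an error below $n^{-1/2+\tau}$ tends to zero. The law of $(F,p)$ does not depend on $n$, and Fatou's lemma completes the proof.
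\end{proof}

\begin{proof}[Proof of Theorem \ref{tensor}]
Condition on the seed. By Gram-Schmidt orthogonalization, we may assume that $A_1,\ldots,A_M$ are orthonormal. Let $\Pi_i$ be the projection onto the span of the first $i$ of them, with $\Pi_0=0$. Let $E_0$ denote expectation when $b=0$, in which case the answers $y_1,y_2,\ldots$ are independent standard normal variables. If $W$ has a fixed mean $a$, the likelihood ratio of the first $i$ answers is
\[
L_i(a)=\exp\Big\{\sum_{l\leq i}y_l\ip a{A_l}-\tfrac12\|\Pi_ia\|^2\Big\}.
\]
In particular, $E_0L_i(a)=1$ and $L_i(a)L_i(a')=L_i(a+a')\exp\ip{\Pi_ia}{a'}$.

Write $w=\omega^{\otimes j}$, let $\pi$ be the law of $\omega$, and put
\begin{gather*}
\alpha:=k^{-2\delta},\qquad B:=k^{1+\delta}\alpha^j,\qquad\mathscr G_i:=\{\omega:\|\Pi_iw\|^2\leq(\alpha k)^j\},\\
\nu_i(d\omega):=1_{\mathscr G_i}(\omega)L_i(bw)\,\pi(d\omega).
\end{gather*}
Then $B\to\infty$. Because $j\geq3$, we also have $B\log k=o(\alpha^2k)$. Below, primes refer to a second copy of $\omega$.

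\emph{Step 1: a kernel inequality.} We show that, uniformly in $i$ and over deterministic positive semidefinite kernels $f(\omega,\omega')$,
\begin{equation}\label{kernel}
E_0\iint f\,d\nu_i\,d\nu_i\leq\{1+o(1)\}\big(E_{\pi\otimes\pi}f^2\big)^{1/2}.
\end{equation}
Let $R=\ip\omega{\omega'}$, $u=b^2\ip{\Pi_iw}{w'}$ and $v=b^2R^j$. For every transcript, $v-u=b^2\ip{(I-\Pi_i)w}{w'}$ is a positive semidefinite kernel. Put $e_D(z)=\sum_{l=0}^Dz^l/l!$ with $D=\lceil20B\rceil$. By the Schur product theorem, $f\cdot\{e_D(v-u)-1\}$ is positive semidefinite. Hence
\[
\iint f\,d\nu_i\,d\nu_i\leq\iint f\,e_D(v-u)\,d\nu_i\,d\nu_i=\iint_{\mathscr G_i\times\mathscr G_i}f\,e^ue_D(v-u)\,L_i(bw+bw')\,d\pi\,d\pi .
\]
On $\mathscr G_i\times\mathscr G_i$ we have $|u|\leq B$. The function $H:=\sup_{|z|\leq B}|e^ze_D(v-z)|$ does not depend on the transcript. Taking expectations, the left side of \eqref{kernel} is at most $E_{\pi\otimes\pi}(|f|H)$. It remains to show that $E_{\pi\otimes\pi}H^2\leq1+o(1)$.

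Under $\pi\otimes\pi$, the variable $V:=R-\|\mu\|^2$ is centered and sub-Gaussian with variance factor $k$. Also, $\|\mu\|^2\leq\alpha k/2$ for large $k$. The event $|R|>\alpha k$ therefore has probability at most $2\exp(-\alpha^2k/8)$. Since $|v|\leq k^{1+\delta}$, we always have $H\leq\exp(CB\log k)$. This event thus contributes $o(1)$ to $E_{\pi\otimes\pi}H^2$.

If $|R|\leq\alpha k$, then $|v|\leq B$, and the remainder bound for the exponential series gives
\[
H\leq e^v+e^{3B}\{2eB/(D+1)\}^{D+1}\leq e^v+e^{-B}.
\]
On this event $|V|\leq2\alpha k$, so
\[
|v|\leq2^jb^2\big\{\|\mu\|^{2j}+(2\alpha k)^{j-2}V^2\big\}\leq Ck^{-\delta}(1+V^2/k).
\]
The sub-Gaussian bound gives $E\exp\{2Ck^{-\delta}(1+V^2/k)\}\to1$. This proves \eqref{kernel}.

\emph{Step 2: the measurements capture little of the spike.} Put $\xi=\omega-\mu$. Since $2j\delta\leq1/j$,
\[
\|w-\xi^{\otimes j}\|\leq j\|\mu\|(2\sqrt k)^{j-1}=o\{(\alpha k)^{j/2}\}.
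\]
For large $k$, $\omega\notin\mathscr G_{i+1}$ therefore implies $\|\Pi_{i+1}\xi^{\otimes j}\|^2>(\alpha k)^j/4$. The projection $\Pi_{i+1}$ is determined by the first $i$ answers. Under the spiked law, for any fixed integer $r\geq1$, it follows that
\[
\Pr(\omega\in\mathscr G_i\setminus\mathscr G_{i+1})=E_0\,\nu_i(\mathscr G_{i+1}^c)\leq\frac{4^r}{(\alpha k)^{jr}}\,E_0\int\|\Pi_{i+1}\xi^{\otimes j}\|^{2r}d\nu_i .
\]
The integrand equals $\ip{\Pi_{i+1}^{\otimes r}}{\xi^{\otimes2jr}}$, and $\Pi_{i+1}^{\otimes r}$ has Euclidean norm at most $M^{r/2}$. By the Cauchy-Schwarz and Jensen inequalities, the last expectation is at most
\[
M^{r/2}\Big(E_0\iint\ip\xi{\xi'}^{2jr}d\nu_i\,d\nu_i\Big)^{1/2}\leq C_rM^{r/2}k^{jr/2}.
\]
Here we used \eqref{kernel} and the bound $E_{\pi\otimes\pi}\ip\xi{\xi'}^{4jr}\leq C_rk^{2jr}$, which holds for a sum of $k$ independent, centered and bounded variables. The sets $\mathscr G_i$ decrease, and $\mathscr G_0$ contains every $\omega$. Summing over $i<M$ gives
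\[
\Pr(\omega\notin\mathscr G_M)\leq C_rM\{M/(\alpha^{2j}k^j)\}^{r/2}\leq C_rk^{j-j\delta r/2},
\]
which tends to zero if $r>2/\delta$.

\emph{Step 3: conclusion.} Let $\Lambda=\int L_M(bw)\,d\pi$ be the likelihood ratio of the transcript, and let $\widetilde\Lambda\leq\Lambda$ be the total mass of $\nu_M$. Step 2 gives $E_0\widetilde\Lambda\to1$, and \eqref{kernel} with $f=1$ gives $E_0\widetilde\Lambda^2\leq1+o(1)$. Thus $E_0|\widetilde\Lambda-1|\to0$ and $E_0(\Lambda-\widetilde\Lambda)\to0$. The total variation distance, which equals $E_0|\Lambda-1|/2$, tends to zero. None of the bounds depends on $b$, $\mu$ or the algorithm.
\end{proof}

\end{document}
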